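# Adaptive data reduction for weighted and outlier-resistant clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A core-set lets one estimate the cost of a clustering from a few data points, the same ones for every query. When the $k$ centers carry weights, $k^{O(k)}\log^2 n$ points suffice for fixed dimension and accuracy [Feldman and Schulman, SODA'12]. Neither an exponential in $k$ nor a logarithm of $n$ can be avoided [Har-Peled, FSTTCS'06].

We ask how many points must be read if each may be chosen in light of the previous ones. In general metric spaces the answer, for relative error $\varepsilon$ on any given query, is $\Theta(k+\varepsilon^{-2})$. If $m$ outliers are discarded, it is $\Theta(k+m+\varepsilon^{-2})$. The data structure has linear size, is built in time near-linear in $n$, and allows the loss function to be chosen at query time.

With only $R$ rounds of adaptivity and constant accuracy, the answer is $2^{k/R}$ up to a factor $O(k\log n)$. As a corollary of the main result, $k$-line-median costs can be estimated in time polynomial in $k$, the dimension and $\log n$.

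## 1 Introduction

### 1.1 Weighted evaluation problems

We are given a multiset $P$ of $n$ points in a metric space, with distances written $|pq|$. After preprocessing $P$, we receive centers $c_1,\dots,c_k$ and a loss $f$ determined by the distances to them. We must estimate $f(P)=\sum_{p\in P}f(p)$ within a factor $1\pm\varepsilon$. Two families studied by Feldman and Schulman [11] are the main examples.

**Weighted $k$-median:** $f(p)=\min_i w_i|pc_i|$. The weights are part of the query and model clusters of different widths.

**$k$-median with outliers:** $f(p)=\min\{h,\min_i|pc_i|\}$. The threshold $h$ is part of the query.

One may also handle outliers by discarding them. We write $f^{(m)}(P)$ for the sum of all but the $m$ largest values of $f$ on $P$.

To *inspect* a point is to compute its distances to the $k$ centers. A core-set answers a query by inspecting a fixed set of points, and for weighted $k$-median this set may need $\Omega(2^k)$ elements [13]. That bound has stood for both the storage and the work per query, because for a core-set they coincide. We show that the work per query can be exponentially smaller.

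**Results, in brief:** Our main theorem is Theorem 4.1. It gives a structure of size $O(n)$ that estimates $f^{(m)}(P)$, with failure probability $\delta$, by inspecting
$$K=O\big(k+m+\varepsilon^{-2}\log(1/\delta)\big)$$
points. Building it takes $O(nK)$ distance computations. There is no dependence on dimension, on the spread of the points, or on the ratio of the weights.

The structure accepts every monotone function of the $k$ distances that satisfies a multivariate form of the log-log Lipschitz condition of [11]. A guarantee for all queries at once costs a Vapnik–Chervonenkis term and a logarithm (Corollary 4.2).

When the centers are accessed through distances, the resulting $kK$ distance computations are optimal in all four parameters, even without weights (Theorem 5.1). Theorem 5.2 shows that adaptivity is the source of the gain, and measures what each round contributes. We have not optimized the constants, which are large.

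**Method.** Give each point a random seed $u_p\in(0,1)$. It is known that $f(P)$ can be estimated from the $O(\varepsilon^{-2})$ points of largest *priority* $f(p)/u_p$ [8]. The difficulty is to find these points when $f$ is unknown during preprocessing.

We arrange the points in a tree whose geometry depends on the seeds, and search it by branch and bound. The central fact, Lemma 3.1, is that each center can cause at most one false alarm in the whole search, over all distance scales and all sizes of seed.

### 1.2 Literature

**Clustering.** Core-sets for weighted centers on a line were given in [13, 10], and in higher dimensions and general metrics in [11]. The sampling theorem of [4] reduces the factor $\log^2 n$ in [11] to nearly $\log n$. For unweighted centers, core-sets with $m$ discarded outliers now have polynomial size [14]. For Gaussian mixtures, [16] obtains polynomial size when the variances are bounded above and below. With unrestricted weights, the lower bound of [13] applies to every core-set.

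**Sampling.** The closest earlier work on cost queries is by Chechik, Cohen and Kaplan [6] for one center, and by Cohen, Chechik and Kaplan [7] for $k$ unweighted centers. The latter read a sample of $O(k\varepsilon^{-2})$ points and adapt its size to the data. Our estimator is a variant of the priority sampling of Duffield, Lund and Thorup [8]. Random subsampling has been combined with geometric search in kernel density estimation [5].

**Proximity search.** With equal seeds our tree is a relaxed cover tree [2, 15]. Processing points in order of an individual radius goes back to Plesník [18]. Cover trees have been used for sampling in mixture models [20], and farthest neighbors with weighted data points were studied for one query point in [1]. The usual analyses of such trees assume bounded intrinsic dimension. Ours does not need this.

| Problem | Guarantee | Points inspected | Ref. |
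|---|---|---|---|
| Unweighted $k$-median | each query | $O(k\varepsilon^{-2})$ | [7] |
| Weighted $k$-median, any core-set | all queries | $\Omega(2^k+(k/\varepsilon)\log(n/k))$ | [13] |
| Weighted $k$-median, $\mathbb R^d$ | all queries | $k^{O(k)}d\,\varepsilon^{-2}\,\tilde O(\log n)$ | [11, 4] |
| Weighted $k$-median, $\mathbb R^d$ | all queries | $O(dk\,\varepsilon^{-2}\log(2k)\log n)$ | ⋆⋆ |
| Weighted $k$-median, $m$ outliers, general metric | each query | $\Theta(k+m+\varepsilon^{-2})$ | ⋆⋆ |
| Weighted $k$-median, $R\le k$ rounds, fixed $\varepsilon$ | each query | $\Omega(2^{k/R})$ and $O(2^{k/R}k\log n)$ | ⋆⋆ |
| $k$-line-median | all queries | $dk\varepsilon^{-2}+k^{O(k)}\varepsilon^{-2}\log^2 n$ | [11] |
| $k$-line-median | each query | $O(k^2\log n\,(k+\varepsilon^{-2}\log(k\log n)))$ | ⋆⋆ |

Table 1: Work per query, for constant failure probability. The symbol ⋆⋆ indicates a bound proved here.

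## 2 Preliminaries

Fix an exponent $r\ge1$, on which implied constants may depend. We assume $n\ge2$ and $\varepsilon,\delta\in(0,1/20]$. One distance computation takes time $t\ge1$. Vectors are compared coordinatewise, and $x+s$ denotes the vector $x$ with the scalar $s$ added to each coordinate.

**Definition 2.1 (Admissible query).** An *admissible query* consists of centers $c_1,\dots,c_k$ and a non-decreasing function $\Phi:[0,\infty)^k\to[0,\infty)$ such that
$$\Phi(\lambda x)\le\lambda^r\,\Phi(x)\qquad\text{for all }x\text{ and all }\lambda\ge1. \tag{1}$$
Its loss is $f(p)=\Phi(x_p)$, where $x_p=(|pc_1|,\dots,|pc_k|)$. In time bounds we assume that $\Phi$ can be evaluated in time $O(k)$.

Each $p\in P$ has a *seed* $u_p>0$. The seeds are arbitrary until Section 4. Given a query, define
$$\pi(p)=f(p)/u_p,\qquad A_\tau=\{p\in P:\pi(p)>\tau\},\qquad N(\tau)=|A_\tau|.$$
The *height* $v_p$ is $u_p^{1/r}$ rounded down to an integer power of $16$. Thus
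$$v_p^r\le u_p\le16^r v_p^r. \tag{2}$$

**Definition 2.2 ($v$-tree).** A *$v$-tree* on $S\subseteq P$ is a rooted tree with vertex set $S$ and a *scale* $\ell_p\ge0$ at each vertex, infinite exactly at the root, such that:

1. If $q$ is a child of $a$, then
$$v_q\ge v_a,\qquad \ell_q\le\ell_a/2,\qquad |qa|=2\ell_qv_q. \tag{3}$$
2. Distinct vertices $q,q'$ satisfy
$$|qq'|\ge\tfrac12\min\{\ell_q,\ell_{q'}\}\max\{v_q,v_{q'}\}. \tag{4}$$

We write $s_q=\ell_qv_q$. A *$1$-tree* is defined in the same way, with every height replaced by $1$.

**Lemma 2.3.** *The following hold in a $v$-tree, and in a $1$-tree.*

*(i) If $q$ is a child of $a$ and $z$ lies in the subtree rooted at $q$, then $|za|\le4\ell_qv_z$.*

*(ii) If $v_{q'}<v_q$, then $|qq'|\ge s_q/4$. Any two distinct vertices satisfy $|qq'|\ge\min\{s_q,s_{q'}\}/4$.*

*Proof.* (i) By (3), the successive edges on the path from $a$ to $z$ have lengths at most $2\ell_qv_z,\ \ell_qv_z,\ \ell_qv_z/2,\dots$

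(ii) Suppose $v_{q'}<v_q$, so that $v_{q'}\le v_q/16$. Let $a$ be the first vertex on the path from $q'$ to the root with $\ell_a\ge\ell_q$. Since $v_a\le v_{q'}<v_q$, we have $a\ne q$, and (4) gives $|qa|\ge s_q/2$.

Either $a=q'$, or the child of $a$ on this path has scale below $\ell_q$. In both cases $|q'a|\le4\ell_qv_{q'}\le s_q/4$, by (i). Hence $|qq'|\ge s_q/4$.

The second assertion follows from the first when the heights differ, and from (4) when they are equal. □

## 3 Finding the points of high priority

### 3.1 Searching a $v$-tree

For a vertex $q$ with parent $a$, define the *key*
$$B(q)=\Phi(x_a+4s_q)\,/\,v_q^r .$$
It can be computed once $a$ has been inspected, without inspecting $q$. Put $\Lambda=816^r=(16\cdot51)^r$.

**Lemma 3.1.** *For every $v$-tree, every admissible query and every $\tau\ge0$:*

*(i) If $q$ is not the root and $z$ lies in the subtree rooted at $q$, then $\pi(z)\le B(q)$.*

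*(ii) At most $k$ non-root vertices $q$ satisfy both $B(q)>\tau$ and $\pi(q)\le\tau/\Lambda$.*

> **Algorithm 1:** `Search`$(T,K)$
>
> **Input:** A $v$-tree $T$, a budget $K$, and an admissible query.
> **Output:** The set $I$ of inspected points.
>
> 1. Inspect the root.
> 2. Among the uninspected vertices whose parents have been inspected, inspect one of largest key.
> 3. Repeat Line 2 until $K$ vertices have been inspected or none remain.

*Proof of Lemma 3.1.* (i) Let $a$ be the parent of $q$. By Lemma 2.3(i) and $v_z\ge v_q$,
$$x_z\le x_a+4\ell_qv_z\le(v_z/v_q)(x_a+4s_q).$$
Now (1) and (2) give $f(z)\le v_z^rB(q)\le u_zB(q)$.

(ii) Call such a vertex $q$ a *false alarm*, and let $y_q=\min_i|qc_i|$. Its parent $a$ satisfies $x_a\le x_q+2s_q$, so $B(q)>\tau$ implies
$$\Phi(x_q+6s_q)>\tau v_q^r. \tag{5}$$
On the other hand, $x_q+50y_q\le51x_q$. Thus (1), (2) and $\pi(q)\le\tau/\Lambda$ imply
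$$\Phi(x_q+50y_q)\le51^rf(q)\le\tau v_q^r. \tag{6}$$
Comparing (5) with (6) gives $6s_q>50y_q$, and so $s_q>8y_q$.

Suppose there are more than $k$ false alarms. Then two of them, $q$ and $q'$, share a nearest center. Name them so that $y_{q'}\le y_q$. Then
$$|qq'|\le2y_q. \tag{7}$$

**Case (a): $v_{q'}<v_q$.** Lemma 2.3(ii) gives $|qq'|\ge s_q/4>2y_q$, contradicting (7).

**Case (b): $v_{q'}\ge v_q$.** Apply (7), then (5) for $q'$, then (6) for $q$:
$$\Phi(x_q+2y_q+6s_{q'})\ \ge\ \Phi(x_{q'}+6s_{q'})\ >\ \tau v_{q'}^r\ \ge\ \tau v_q^r\ \ge\ \Phi(x_q+50y_q).$$
Hence $s_{q'}>8y_q$. Lemma 2.3(ii) gives $|qq'|\ge\min\{s_q,s_{q'}\}/4>2y_q$, again contradicting (7). □

### 3.2 Building a $v$-tree

We insert points in increasing order of seed. Inserting a point resembles a nearest neighbor search, which can be slow in a general metric. We drop any point whose insertion is slow, and show that the slowness certifies that the point will not be needed.

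Call a set $G$ a *$z$-group* if $|zq|\le2|zq'|$ for all $q,q'\in G$. A vertex $a$ *accepts* $z$ if $|za|\le\ell_av_z$.

**Lemma 3.2.** *Let $T$ be a $v$-tree on $S$, and let $v_z$ be at least every height in $S$. Partition $S$ into $z$-groups, and choose in each a leader of largest scale. Let $a$ be nearest to $z$ among the leaders that accept $z$. Making $z$ a child of $a$, with $\ell_z=|za|/(2v_z)$, gives a $v$-tree. The same holds for $1$-trees.*

*Proof.* The root is a leader and accepts $z$, so $a$ exists. Condition (3) holds because $a$ accepts $z$.

For (4), take $q\in S$. If $|zq|>\ell_qv_z/2$, we are done. Otherwise the leader $q^*$ of the group of $q$ satisfies
$$|zq^*|\le2|zq|\le\ell_qv_z\le\ell_{q^*}v_z,$$
so it accepts $z$. Therefore $2\ell_zv_z=|za|\le|zq^*|\le2|zq|$, which implies (4). □

The groups are supplied by an auxiliary $1$-tree $T'$ on the same points, whose scales we denote by $\ell'$.

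> **Algorithm 2:** `Build`$(P,K)$
>
> **Input:** Points with seeds, and a budget $K$.
> **Output:** A $v$-tree $T$ on a subset of $P$, satisfying Theorem 3.3.
>
> Make a point of smallest seed the root of both $T$ and $T'$. For each other point $z$, in increasing order of seed:
>
> 1. Visit the root of $T'$. On visiting a vertex $a$, compute $|za|$ and recursively visit its children $q$ with $\ell'_q>|za|/12$.
> 2. If the number of visited vertices reaches $K$, drop $z$ and go to the next point.
> 3. For each visited $a$, let $G_a$ consist of $a$ and the subtrees of its unvisited children in $T'$.
> 4. Insert $z$ into both $T$ and $T'$ by Lemma 3.2, using the groups $G_a$.

**Theorem 3.3.** *Algorithm 2 uses $O(n)$ space, at most $2nK$ distance computations, and $O(nKt+n\log n)$ time. For every admissible query, the set $I$ returned by* `Search`$(T,K)$ *satisfies, for every $\tau\ge0$,*
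$$N(\tau/\Lambda)<K-k\quad\Longrightarrow\quad A_\tau\subseteq I. \tag{8}$$

*Proof.* **The groups are valid.** The sets $G_a$ partition the current vertex set. By Lemma 2.3(i), every point of $G_a$ is within $|za|/3$ of $a$. Its distance to $z$ therefore lies between $\frac23|za|$ and $\frac43|za|$.

**No point of $A_\tau$ is dropped.** Assume the hypothesis of (8), and suppose $z$ is dropped. A visited vertex $q$ with parent $a$ satisfies $|zq|\le|za|+2\ell'_q<14\ell'_q$. The root also satisfies $|zq|<14\ell'_q$. By (4), any two visited vertices have
$$|qq'|>\tfrac1{28}\min\{|zq|,|zq'|\}. \tag{9}$$

For each center $c$, at most one visited vertex has $|qc|<|zc|/57$. Indeed, two such vertices would be within $\frac2{57}|zc|$ of each other and farther than $\frac{56}{57}|zc|$ from $z$, contrary to (9).

Hence at least $K-k$ visited vertices satisfy $x_z\le57x_q$. They also satisfy $u_q\le u_z$, so $\pi(q)\ge\pi(z)/\Lambda$. If $\pi(z)>\tau$, this gives $N(\tau/\Lambda)\ge K-k$, a contradiction.

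**The search finds $A_\tau$.** Suppose some $z\in A_\tau$ is never inspected. After every step, the first uninspected vertex on the path from the root to $z$ is a candidate, and its key exceeds $\tau$ by Lemma 3.1(i). So the $K-1$ inspected non-root vertices, and one further vertex, all have keys above $\tau$. But Lemma 3.1(ii) allows only $k+N(\tau/\Lambda)<K$ such vertices.

**Running time.** Keep the children of each vertex of $T'$ in non-increasing order of $\ell'$. The visited children then form a prefix of the list.

The leader of $G_a$ for $T'$ is $a$ itself. To find its leader for $T$, store at each vertex $q$ a pointer to a point of largest $\ell$ in the $T'$-subtrees of $q$ and its later siblings. The leader is then either $a$ or the point stored at the first unvisited child of $a$. Thus at most $2K$ distances are computed for each $z$.

If $z$ becomes a child of $a$ in $T'$, then $\ell'_z=|za|/2$, so $z$ can be placed before all unvisited children of $a$. The old pointers that may change belong to ancestors of $z$, or to earlier siblings of $z$ or of its ancestors. All of these were visited. Each point therefore takes $O(Kt)$ time, after the initial sort. □

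## 4 Adaptive data reduction for admissible queries

From now on the seeds are independent and uniform in $(0,1)$. Put
$$b=4m+\lceil20\varepsilon^{-2}\ln(7/\delta)\rceil,\qquad K=k+1+\lceil8\Lambda b\rceil,$$
and compute $T=$ `Build`$(P,K)$.

> **Algorithm 3:** `Estimate`$(T)$
>
> **Input:** The tree $T$ and an admissible query.
> **Output:** A weighted set $(A,\nu)$ and a number $\widehat V$, satisfying Theorem 4.1.
>
> 1. $I\leftarrow$ `Search`$(T,K)$.
> 2. $\tau\leftarrow$ the largest integer power of $2$ such that at least $b$ points of $I$ have priority above $\tau$, or $0$ if there is none.
> 3. $A\leftarrow\{p\in I:\pi(p)>\tau\}$, with weights $\nu(p)=\max\{1,\tau/f(p)\}$.
> 4. $\widehat V\leftarrow\max_{h\ge0}\big(\sum_{p\in A}\nu(p)\min\{f(p),h\}-mh\big)$.

When $m=0$, Line 4 reduces to $\widehat V=\sum_{p\in A}\nu(p)f(p)$.

**Theorem 4.1.** *Let $P$ be a multiset of $n$ points in any metric space. Fix an admissible query, independently of the seeds, and let $V=f^{(m)}(P)$.*

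*(i) Algorithm 3 inspects at most $K=k+O(m+\varepsilon^{-2}\log(1/\delta))$ points.*

*(ii) With probability at least $1-\delta$, we have $|\widehat V-V|\le\varepsilon V$. Also, for any fixed function $\psi$ on $P$ with $0\le\psi\le f$, with probability at least $1-\delta$,*
$$\Big|\sum_{p\in A}\nu(p)\psi(p)-\sum_{p\in P}\psi(p)\Big|\le\varepsilon V.$$

*(iii) The structure has size $O(n)$ and is built in time $O(nKt+n\log n)$. A query takes expected time $O(kK(t+\log n))$.*

We use the maximal form of Bernstein's inequality [12]. If $X_1,X_2,\dots$ are independent, have mean zero, satisfy $|X_i|\le a$, and have total variance at most $\sigma^2$, then
$$\Pr\Big[\max_j|X_1+\dots+X_j|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2\sigma^2+2ay/3}\Big). \tag{10}$$

*Proof.* ***(i)*** This is the budget of the search.

***(ii)*** Let $\eta=e^{-\varepsilon^2b/20}\le\delta/7$. For $\theta>0$, the count $N(\theta)$ is a sum of independent indicators with mean
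$$\mu(\theta)=\sum_{p\in P}\min\{1,f(p)/\theta\}.$$
Note that $\mu(\theta/\lambda)\le\lambda\mu(\theta)$ for $\lambda\ge1$.

**The algorithm obtains $A=A_\tau$.** If $f$ is positive on fewer than $2b$ points, then (8) at threshold $0$ shows that $I$ contains them all.

Otherwise let $\theta_0$ be the largest power of $2$ with $\mu(\theta_0)\ge2b$. Then $\mu(\theta_0)<4b$ and $\mu(\theta_0/\Lambda)<4\Lambda b$. By Chernoff bounds, except with probability $e^{-b/4}+e^{-b}\le2\eta$,
$$N(\theta_0)\ge b\qquad\text{and}\qquad N(\theta_0/\Lambda)\le8\Lambda b. \tag{11}$$
In that event (8) gives $A_{\theta_0}\subseteq I$. Hence $\tau\ge\theta_0$ and $A=A_\tau$.

If $f$ is positive on fewer than $b$ points, then $\tau=0$ and the weighted set is exact. Line 4 is then exact too, by the identity
$$V=\max_{h\ge0}\Big(\sum_{p\in P}\min\{f(p),h\}-mh\Big). \tag{12}$$
To see (12), note that the sum is always at most $V+mh$. Equality holds when $h$ is the $(m+1)$st largest loss, or $0$ if there is none.

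We may therefore assume that $f$ is positive on at least $b>m$ points, so that $V>0$.

**The threshold is small.** Put $\theta_1=4V/b$. Then $\mu(\theta_1)\le m+V/\theta_1\le b/2$. So $N(\theta_1)<b$ except with probability $e^{-b/6}\le\eta$, and in that event $\tau<\theta_1$.

**Every small threshold is accurate.** Fix a power of two $\theta<\theta_1$. For $p$ with $f(p)>0$, let
$$X_p=\big(\mathbf 1[p\in A_\theta]\max\{1,\theta/f(p)\}-1\big)\,\psi(p).$$
These variables are independent and have mean zero. If $f(p)\ge\theta$, then $X_p=0$. Otherwise $|X_p|\le\theta$ and $\operatorname{Var}X_p\le\theta f(p)$. The total variance is at most
$$\theta\sum_p\min\{f(p),\theta\}\le\theta(V+m\theta)\le2\theta V.$$

List the points in non-decreasing order of $f$. By (10), all partial sums of the $X_p$ are at most $\varepsilon V$ in absolute value, except with probability $2\exp(-\varepsilon^2V/(5\theta))$. Summing over the powers of two below $\theta_1$ gives at most $\sum_{j\ge0}2\eta^{2^j}\le4\eta$.

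Thus, with probability at least $1-7\eta$, we have $A=A_\tau$ and the partial-sum bound holds at $\theta=\tau$. The full sum gives the assertion about $\psi$.

For the assertion about $\widehat V$, take $\psi=f$. For each $h$, the expressions maximized in Line 4 and in (12) differ by
$$\sum_pX_p\min\{1,h/f(p)\}.$$
The coefficients lie in $[0,1]$ and are non-increasing along our list. Summation by parts bounds the difference by $\varepsilon V$ in absolute value, for all $h$ at once. Hence $|\widehat V-V|\le\varepsilon V$.

***(iii)*** The construction is covered by Theorem 3.3. Afterwards, split the children of each vertex of $T$ into one list per height, and sort each list by non-increasing scale. Keys are non-increasing along each list. The search therefore needs only the first uninspected entry of each available list, and we keep these in a Fibonacci heap.

Let $L$ be the number of distinct heights. In expectation one seed is below $1/n$, so $\mathbb E L=O(\log n)$. Each inspection takes $k$ distance computations, $O(L)$ evaluations of $\Phi$ and heap insertions, and one heap extraction. Lines 2–4 are done by sorting, since the maximum in Line 4 is attained at $0$ or at a value of $f$ on $A$. □

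A core-set is correct for all queries simultaneously. Our structure can give this guarantee as well.

**Corollary 4.2.** *Let $\mathcal F$ be a family of losses of admissible queries, closed under multiplication by positive scalars. Suppose the sets $\{(p,y):f(p)\ge y>0\}$, for $f\in\mathcal F$, have VC dimension $\Delta$. Take $m=0$, and let $b$ be a sufficiently large constant times $\varepsilon^{-2}(\Delta\log n+\log(1/\delta))$. With probability at least $1-\delta$, Algorithm 3 answers every query in $\mathcal F$ within a factor $1\pm\varepsilon$, inspecting $k+O(b)$ points for each.*

*Proof.* For $f\in\mathcal F$ and $\theta>0$, let $g^-(p)$ be $\min\{1,f(p)/\theta\}$ rounded down to a multiple of $1/n$, and let $g^+=\min\{1,g^-+1/n\}$. These functions are determined by $n^2$ comparisons of the form $f(p)/\theta\ge j/n$. By Sauer's lemma there are at most $(n^2+1)^\Delta$ such pairs.

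The count $N(\theta)$ lies between the two counts $|\{p:u_p<g^\pm(p)\}|$, whose means are within $1$ of $\mu(\theta)$. Chernoff bounds and a union bound show that, with probability at least $1-\delta$,
$$|N(\theta)-\mu(\theta)|\le\tfrac\varepsilon2\max\{\mu(\theta),b\}\qquad\text{for all }f\in\mathcal F,\ \theta>0.$$

This implies (11) whenever $\theta_0$ is defined, so $A=A_\tau$ for every query. If $\tau=0$, the answer is exact. Otherwise $N(\tau)\ge b$, which forces $\mu(\tau)\ge b/2$. Then
$$|\widehat V-V|=\tau\,|N(\tau)-\mu(\tau)|\le\varepsilon\tau\mu(\tau)\le\varepsilon V.\qquad□$$

**Smaller storage.** The data points may carry masses $\omega_p>0$. Draw $u_p$ uniformly from $(0,1/\omega_p)$. Section 3 holds for any positive seeds, and for $m=0$ the estimator and its analysis apply to the values $\omega_pf(p)$. The structure can therefore be built on a core-set, such as that of [11]. It then occupies the space of that core-set and still inspects only $K$ points. The logarithm of the ratio of the masses is added to $\log n$ in the query time.

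## 5 Optimality and the role of adaptivity

In the lower bounds the algorithm may preprocess $P$ without restriction. It is told $\Phi$ and the distances between the centers. Its only other access to the centers is by computing distances $|pc_i|$ with $p\in P$.

### 5.1 Distance computations

**Theorem 5.1.** *Estimating $f^{(m)}(P)$ within a factor $1\pm\varepsilon$, with probability $1-\delta$, requires $\Omega\big(k(k+m+\varepsilon^{-2}\log(1/\delta))\big)$ distance computations in the worst case. This holds even for $f(p)=\min_i|pc_i|$.*

*Proof.* Suppose $Q$ computations suffice. We may assume that none is repeated. Both instances hide a few short distances among many long ones, in the manner of [17].

**The term $k(k+m)$.** Let $P$ consist of $n=k+m$ points at mutual distance $1$. Place the centers on $P$ by a uniformly random injection, so that $f^{(m)}(P)=0$. Moving one random center to a new point at distance $1$ from everything makes $f^{(m)}(P)=1$.

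With the same coins, the two runs agree unless the first finds the zero distance belonging to the moved center. So the first run finds at least $k/3$ zeros in expectation. It therefore finds at least $j=\lceil k/6\rceil$ zeros with probability at least $1/6$.

For fixed coins, the transcript up to the $j$th zero is determined by the positions of the zeros. Each such transcript fixes $j$ values of the injection. Therefore
$$\frac16\le\frac{\binom Qj}{n(n-1)\cdots(n-j+1)}\le\Big(\frac{e^2Q}{jn}\Big)^j,$$
and $Q=\Omega(kn)$.

**The term $k\varepsilon^{-2}\log(1/\delta)$.** Let $n$ be large. All distances are $2$, except that each data point, independently with probability $\theta$, is at distance $1$ from one uniformly random center. With probability $1-o(1)$, the cost is $(2-\theta+o(1))n$. The algorithm therefore distinguishes $\theta=1/4$ from $\theta=1/4+5\varepsilon\le1/2$ with error $\delta+o(1)$. This requires Kullback–Leibler divergence $\Omega(\log(1/\delta))$ between the two distributions of transcripts.

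Once a distance $1$ has been found at a point, its other distances carry no information. If $i<k$ distances at a point have all been $2$, the next is $1$ with probability $g(\theta)=\theta/(k-i\theta)$. On $[1/4,1/2]$ we have $1/(4k)\le g\le1/2$ and $0\le g'\le4/k$. So each computation contributes divergence $O(\varepsilon^2/k)$, and the chain rule gives the bound. □

### 5.2 Rounds

In one *round* the algorithm names a set of points and inspects them all.

**Theorem 5.2.** *Fix $\varepsilon$ and $\delta$, and let $m=0$ and $1\le R\le k$.*

*(i) Any admissible query can be answered in $R$ rounds, inspecting $O(2^{k/R}k\log n)$ points in expectation.*

*(ii) There is a multiset of at most $2^{k+1}$ points on which every $R$-round algorithm for weighted $k$-median must inspect at least $2^{k/R-9}$ points in the worst case.*

*Proof.* ***(i)*** Here $K=k+O(1)$. Build a separate tree for each of the $L$ height classes, search them in parallel, and let $I$ be the union of the results. Property (8) holds for each class and hence for the union. It is the only property of $I$ used in Theorem 4.1(ii).

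Within one class, an inspection adds at most two entries to the heap: the first child and the next sibling of the inspected vertex. Fix a total order for breaking ties. The next $j$ inspections then lie among the best $j$ current entries and the vertices reachable from them in fewer than $j$ such moves.

These at most $j2^j$ vertices are known in advance, so one round simulates $j$ steps. Taking $j=\lceil K/R\rceil$ gives $LRj2^j=O(Lk2^{k/R})$ inspections.

***(ii)*** We use a binary hierarchy in which any one point can be isolated, in the spirit of the $2^k$ bound of [13]. Let $\operatorname{lcp}$ denote the length of the longest common prefix. On $\{0,1\}^k$ put $|xy|=\beta^{-\operatorname{lcp}(x,y)}$ for $x\ne y$, where $\beta=2^{k+5}$. Let $P$ contain $1+x_k$ copies of each string $x$.

Choose a string $z$ uniformly at random. Take the centers and weights
$$c_i=z_1\cdots z_{i-1}\,\bar z_i\,0\cdots0,\qquad w_i=\beta^{i-1}.$$
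The weights and the distances between centers do not depend on $z$.

We have $f(z)=1$. If $\operatorname{lcp}(x,z)=i-1<k$, then $|xc_i|\le\beta^{-i}$ and $f(x)\le1/\beta$. Thus $f(P)$ is within $1/16$ of $1+z_k$, and a correct estimate reveals $z_k$.

The result of inspecting $x$ is determined by $x$ and $\operatorname{lcp}(x,z)$. Indeed, if the latter is $i-1<k$, it determines $c_1,\dots,c_i$, and all later centers are at distance $\beta^{-(i-1)}$. We may therefore suppose that an inspection returns $\operatorname{lcp}(x,z)$. After each round the algorithm knows a prefix of $z$, and the remaining bits are uniform. To succeed with probability $2/3$, it must learn all of $z$ with probability at least $1/3$.

Suppose at most $Q\ge1$ points are inspected, and let $Y_j$ be the growth of the known prefix in round $j$. A union bound gives $\Pr[Y_j\ge i+1]\le Q2^{-i}$ for integers $i\ge0$. Hence
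$$\mathbb E\,(Y_j-\log_2Q)^+\le\int_0^\infty2^{1-s}\,ds<3.$$
If $k>R\log_2Q$, Markov's inequality gives
$$\tfrac13\le\Pr\Big[\sum_jY_j=k\Big]\le\frac{3R}{k-R\log_2Q}.$$
In either case $\log_2Q\ge k/R-9$. □

The case $R=1$ shows that asking for correctness on one query at a time does not by itself remove the exponential. On this instance, inspecting $k^{O(1)}$ points requires $\Omega(k/\log k)$ rounds, and by part (i) that many suffice.

## 6 Applications

### 6.1 Weights, thresholds and M-estimators

Admissible functions include the nonnegative constants. They are closed under positive scaling, sums, minima and maxima. Theorem 4.1 therefore covers
$$f(p)=\min\Big\{h,\ \min_i w_iD_i(|pc_i|)\Big\}$$
for any nonnegative, non-decreasing losses with $D_i(\lambda x)\le\lambda^rD_i(x)$ for $\lambda\ge1$. The threshold, the weights and the losses may all be chosen at query time.

Every nonnegative, non-decreasing, concave function of the squared distances is admissible with $r=2$. This includes the Huber and Tukey losses. It also includes
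$$-\ln\sum_i\alpha_ie^{-w_i|pc_i|^2},\qquad \alpha_i\ge0,\quad\sum_i\alpha_i=1,$$
which is the mixture cost of [16] for spherical components, here with unrestricted variances. One structure built with $r=2$ serves all of these, as well as weighted $k$-median and $k$-means.

In $\mathbb R^d$, with $D_i(x)=x^r$, the sets in Corollary 4.2 are intersections of $k+1$ halfspaces in the coordinates $(p,\|p\|^2,y^{2/r})$. Hence $\Delta=O(dk\log(2k))$ by [3], which gives the corresponding row of Table 1.

### 6.2 The $k$-line-median problem

Here $P\subseteq\mathbb R^d$, a query consists of lines $\Gamma_1,\dots,\Gamma_k$, and $f(p)=\min_i\operatorname{dist}(p,\Gamma_i)^r$. For data on one line, a crossing line acts as a weighted center, so core-sets again need exponential size.

**Theorem 6.1.** *After preprocessing in time $nd\cdot\operatorname{poly}(k,1/\varepsilon,\log(n/\delta))$, the cost of any given $k$ lines can be estimated within a factor $1\pm\varepsilon$, with probability $1-\delta$, by inspecting*
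$$O\Big(k^2\log n\,\big(k+\varepsilon^{-2}\log(k\delta^{-1}\log n)\big)\Big)$$
*points. The expected query time is $O(k(d+\log n))$ times this bound.*

We follow the known route of projecting onto a rough solution [10, 19]. The next lemma uses the sample-and-halve method of [9], and we include a proof for completeness.

**Lemma 6.2.** *In time $O(ndk^2\log(n/\delta))$ one can find $O(k^2\log n)$ lines, and for each $p\in P$ a point $p'$ on one of them, such that with probability $1-\delta$ we have $\sum_p\|p-p'\|^r=O(f(P))$ for every query.*

*Proof.* Let $\rho_1\ge\dots\ge\rho_n$ be the distances of the points to an optimal set of $k$ lines. The algorithm works in phases. Suppose $n'$ points remain, and put $\rho=\rho_{\lceil n'/4\rceil}$. At least $3n'/4$ of the remaining points are within $\rho$ of an optimal line. Assign each of these to one such line, and order each class by projection onto its line.

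Sample $16k$ of the remaining points uniformly and independently. Draw a line through every pair of samples, including equal pairs. In each class, the expected number of points before the first sample or after the last is at most $2n'/(16k)$, counting the whole class if it has no sample. So with probability at least $1/2$ there are at most $n'/4$ such points in total.

Every other assigned point lies between two samples of its class. By convexity it is within $2\rho$ of the segment joining them. So in this event at least half of the remaining points are within $2\rho$ of the drawn lines.

Make $O(\log(n/\delta))$ trials, and keep one that minimizes the $\lceil n'/2\rceil$th smallest distance. Project its $\lceil n'/2\rceil$ closest points and remove them. With probability $1-\delta$, every phase costs at most
$$n'(2\rho)^r\le8\cdot2^r\sum_{n'/8<i\le\lceil n'/4\rceil}\rho_i^r.$$
Since $n'$ at least halves in each phase, each index $i$ occurs in $O(1)$ of these sums. □

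*Proof of Theorem 6.1.* Apply Lemma 6.2. On each resulting line, build the structure of Theorem 4.1, with $m=0$, for the projected points.

Parameterize such a line by arc length $y$. The squared distance to $\Gamma_i$ is a nonnegative polynomial in $y$ of degree at most two, so it has the form $w_i^2(y-c_i)^2+e_i^2$. On this line, $f$ is therefore the loss of an admissible query, with
$$\Phi(x)=\min_i(w_i^2x_i^2+e_i^2)^{r/2}.$$
The parameters are computed in time $O(kd)$.

We have $f(p)\le2^r(f(p')+\|p-p'\|^r)$, and the same with $p$ and $p'$ exchanged. Hence $\sum_pf(p')=O(f(P))$. Write $f(p)=2^r\psi(p)+\chi(p)$, where
$$\psi(p)=\min\{2^{-r}f(p),\,f(p')\},\qquad 0\le\chi(p)\le2^r\|p-p'\|^r.$$

Theorem 4.1(ii), applied on every line with failure probability $\delta$ divided by the number of lines, estimates $\sum_p\psi(p)$ with total error $O(\varepsilon f(P))$.

For $\chi$, store $O(\varepsilon^{-2}\log(1/\delta))$ independent samples, drawn with probabilities proportional to $\|p-p'\|^r$. (If all these distances vanish, then $\chi=0$.) By Hoeffding's inequality, the inverse-probability estimate of $\sum_p\chi(p)$ has error $O(\varepsilon\sum_p\|p-p'\|^r)=O(\varepsilon f(P))$ with probability $1-\delta$. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. □
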